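# Trees or products: on ultrametricity in unperturbed Gaussian spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary Gaussian Hamiltonian of diverging strength, with an arbitrary prior and no perturbation. The Edwards–Anderson model in any dimension is an example. To each replica we attach the drift that it induces in the disorder, and we call $U$ the overlap of these drifts. We prove that every subsequential limit falls into exactly one of two cases. In the first, $U$ is ultrametric, and the covariance overlap $R$ is determined by $U$ and by one-replica data. In the second, the support of the limit contains the exact overlap array of two non-interacting systems. In the first case a weak form of replica equivalence implies the Ghirlanda–Guerra identities for $U$ and the ultrametricity of $R$. The second case is impossible when the covariance is a strictly convex increasing function of a scalar product, for instance when Sherrington–Kirkpatrick couplings are added to any Hamiltonian.

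## 1 Introduction

The solution of the Sherrington–Kirkpatrick (SK) model [1, 2] rests on the hypothesis that the equilibrium states are the leaves of a tree. It has long been asked which features of a disordered system produce this tree, and whether they survive in finite dimension.

Parisi and Ricci-Tersenghi [3] argued that two properties suffice: replica equivalence, and the equivalence of all definitions of the overlap. Their example of a failure of ultrametricity was the union of two independent systems, whose overlap is a weighted sum of two ultrametric ones. They concluded that a violation requires at least two inequivalent overlaps.

The main rigorous progress since then is Panchenko's theorem [5] that the full Ghirlanda–Guerra identities [4] imply ultrametricity. These identities are usually obtained by adding infinitely many mean-field perturbations to the Hamiltonian [6], and this can also be done in finite dimension [7]. The perturbations preserve the free energy but may change the Gibbs measure: they make even the union of two independent systems ultrametric. Aronow and Lopatto [8] have recently dispensed with them for mixed even $p$-spin models, using the Parisi solution and the cavity method.

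Much less is known for a general Gaussian Hamiltonian. Where the free energy is differentiable, the disorder provides stochastic stability [9] under a single Gaussian field [10]. Arguin and Chatterjee [10] showed that the limiting measure is then a point or has infinite-dimensional support, and that it need not be ultrametric. The theorem of Arguin and Aizenman [11] requires infinitely many fields and finitely many overlap values. The closest result to ours is due to Bolthausen and Kistler [12]. For their nonhierarchical random energy models they proved ultrametricity under an irreducibility condition, and noted that it fails for products.

We prove an alternative of this kind for every Gaussian spin glass, at every temperature and without perturbation. There is a generalized overlap $U$, defined by the disorder itself, which is ultrametric unless the support of the limit contains an exact product. When $U$ is ultrametric, the covariance overlap can fail to be so only because the replicas are not equivalent. For SK couplings the product is excluded, whatever the rest of the Hamiltonian. For the Edwards–Anderson model alone we do not decide which case occurs, nor whether replica symmetry is broken.

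Several tools are borrowed. The drift is Föllmer's [13]. The copying of replicas is the copy construction of information theory [14], and it plays the role of Panchenko's duplication [5]. The argument of Section 4.2 was suggested by the notions of weight one and one-basedness in model theory [15]. The decorrelation by a Gaussian observation is taken from [16].

Section 2 defines the overlaps, Section 3 describes the two cases, and Section 4 states and proves the results. Appendix I collects some Gaussian inequalities, and Appendix II contains the main estimate for the product case.

## 2 The replica formalism

For each $N$, let $\Sigma_N$ be a finite subset of the unit ball of a Euclidean space. Let $\mu_N$ be a possibly random probability measure on $\Sigma_N$, and let $(J_t)$ be a standard Brownian motion in the same space, independent of $\mu_N$. Given $L=L_N\to\infty$, the Gibbs measure is
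$$G(\sigma)\propto\mu_N(\sigma)\,e^{J_L\cdot\sigma}.$$
The replicas $\sigma^1,\sigma^2,\dots$ are independent samples from $G$, and $\langle\sigma\rangle$ is the mean of $G$. We write $P$ for the joint law of disorder and replicas. The covariance overlap is $R_{ab}=\sigma^a\cdot\sigma^b$.

For the Edwards–Anderson model with spins $s_i$ and edge set $\mathsf E$, take $\sigma=(s_is_j)_{ij\in\mathsf E}/\sqrt{|\mathsf E|}$ and $L=\beta^2|\mathsf E|$. Then $R$ is the link overlap. For SK couplings take $\sigma=(s_is_j)_{i,j\le N}/N$, so that $R=q^2$. Any other part of the Hamiltonian that is independent of $J$ goes into $\mu_N$.

Let $\mathcal F_s$ be generated by $\mu_N$ and $(J_t)_{t\le L-s}$. It describes the disorder with a part of variance $s$ hidden. For a finite set $A$ of replicas define
$$u^s_A=\sum_{a\in A}\sigma^a-|A|\;E\big[\langle\sigma\rangle\,\big|\,\mathcal F_s,(\sigma^a)_{a\in A}\big]. \tag{1}$$
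The gradient of $\log\prod_{a\in A}G(\sigma^a)$ in $J_L$ is $\sum_{a\in A}(\sigma^a-\langle\sigma\rangle)$. By Doob's transform, conditioning on the replicas in $A$ therefore gives $J$ the drift $u_A^s$ at time $L-s$. We have $|u^s_A|\le2|A|$, and by the tower property
$$E|u_A^s-u_A^{s'}|^2=E|u_A^s|^2-E|u_A^{s'}|^2\qquad(s\le s'). \tag{2}$$

Our generalized overlap is $U^s_{ab}=u^s_a\cdot u^s_b$. Take any subsequence of $N$ along which $(R_{ab},U^s_{ab})_{a\ne b}$ converges in law for every integer $s$. By (2), these limits converge as $s\to\infty$. We call the resulting law of $(R_{ab},U_{ab})_{a\neq b}$ a *limit law*.

## 3 The assumptions

Nothing is assumed on the model beyond Section 2. The two cases are the following.

**(T) Tree.** Almost surely $U_{12}\ge\min(U_{13},U_{23})$. Moreover, on an extension of the probability space there are a random number $q_0\ge0$ and random nonincreasing functions $\theta_a$ with values in $[1,\infty]$ such that
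$$R_{ab}=q_0+\int_0^{U_{ab}}\theta_a(t)\,\theta_b(t)\,dt\qquad\text{for all }a\ne b. \tag{3}$$

**(P) Product.** The support of the limit law contains an array whose replicas can be labelled by the triples $(i,j,k)\in\mathbb N^3$ so that, for distinct triples,
$$R=r_0+r_1\mathbf 1_{i=i'}+r_2\mathbf 1_{j=j'},\qquad U=t_0+t_1\mathbf 1_{i=i'}+t_2\mathbf 1_{j=j'},$$
with $r_1,r_2,t_1,t_2>0$.

In (P) there are two subsystems, with states $i$ and $j$. The essential point is the absence of a term $\mathbf 1_{i=i'}\mathbf 1_{j=j'}$, which means that the Gaussian energy does not couple them. The union of two independent systems with nontrivial trees is not in case (T). Indeed its $U$ is a weighted sum of two independent ultrametric arrays, and $U_{23}<\min(U_{12},U_{13})$ with positive probability.

For Theorem 2 only, we assume that the law of the overlap seen from a replica does not depend on that replica.

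**(RE) Replica equivalence.** For every continuous $g$, along the chosen subsequence,
$$\lim_{s\to\infty}\limsup_N\ \mathrm{Var}\;E\big[g(U^s_{12})\,\big|\,\mathcal F_s,\sigma^1\big]=0.$$

Without such a condition the functions $\theta_a$ can differ. Let $0<x<\lambda<1$, let $(\zeta_i)$ be a Poisson process of intensity $x\zeta^{-1-x}d\zeta$, and let $(e_i)$ be orthonormal. Give prior weight $\zeta_i$ to $e_i$ and $e^{(1-\lambda)xL/2}\zeta_i^\lambda$ to $\lambda e_i$, truncating at a sufficiently large $i$. The Gibbs weights are proportional to $\zeta'_i$ and $(\zeta'_i)^\lambda$, where $\zeta_i'=\zeta_ie^{J_L\cdot e_i-xL/2}$ is again a Poisson process of the same intensity. The triple $e_i,\lambda e_i,\lambda e_i$ has overlaps $\lambda,\lambda,\lambda^2$, so $R$ is not ultrametric. Theorem 3 shows that (T) holds nonetheless.

## 4 Results

**Theorem 1.** *Every limit law satisfies exactly one of (T) and (P). In both cases $R_{12}\ge0$ and $U_{12}\geq 0$ almost surely.*

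**Theorem 2.** *Assume (T) and (RE), and let $x(t)=P(U_{12}\le t)$ in the limit. Then*
$$R_{ab}=q_0+\int_0^{U_{ab}}\frac{dt}{x(t)^2},$$
*so $R$ is ultrametric. Moreover, for continuous $\psi$ and every continuous function $\Phi$ of the overlaps of the first $n$ replicas,*
$$n\,E\,\Phi\,\psi(U_{1,n+1})=E\Phi\;E\psi(U_{12})+\sum_{a=2}^nE\,\Phi\,\psi(U_{1a}). \tag{4}$$

These are the Ghirlanda–Guerra identities. They determine the law of $U$ as that of the Ruelle cascade with order parameter $x$ [6].

**Theorem 3.** *Suppose that $\sigma\cdot\sigma'=\xi(p(\sigma)\cdot p(\sigma'))$, where $p$ maps $\Sigma_N$ into the unit ball of a Hilbert space. Suppose that $\xi$ does not depend on $N$, is continuous on $[-1,1]$, and is strictly increasing and strictly convex on $[0,1]$. Then every limit law satisfies (T), for any priors $\mu_N$.*

Theorem 3 covers SK or pure $p$-spin couplings ($p\ge2$) added to any independent Hamiltonian, with $L_N\to\infty$ arbitrarily slowly. The inequality $R_{12}\ge0$ in Theorem 1 is a version of Talagrand's positivity principle (see [6]) that needs no perturbation.

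### 4.1 Configurations and their copies

Fix a limit law. Pass to a subsequence along which the scalar products of all the vectors $\sigma^a$ and $u_A^s$, $s\in\mathbb N$, converge jointly in law. By (2) we can choose $S_N\to\infty$ so slowly that $u_A:=u_A^{S_N}$ satisfies
$$\lim_{s\to\infty}\limsup_NE|u^s_A-u_A|^2=0\quad\text{for every }A. \tag{5}$$

For a finite set $V$, let $\Gamma_V$ be the Gram matrix of the vectors $\sigma^a$ ($a\in V$) and $u_A$ ($A\subset V$). It converges in law. A *configuration* on $V$ is a point of the support $\mathcal M_V$ of its limit. The sets $\mathcal M_V$ are compact and compatible with restriction and relabelling.

Next choose $T=T_N\to\infty$, with $T\le S_N$, so slowly that
$$T^{-1}\log P\big(\mathrm{dist}(\Gamma_V,\mathcal M_V)\ge\varepsilon\big)\to-\infty\quad\text{for all }V\text{ and }\varepsilon>0. \tag{6}$$
Put $\mathcal F=\mathcal F_T$ and $Y=(J_L-J_{L-T})/\sqrt T$. Let $G_0$ be the Gibbs measure at time $L-T$, and let
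$$F(y)=\log\int e^{\sqrt Ty\cdot\sigma}\,dG_0(\sigma).$$

From now on every conditional law $\mathcal L$, conditional expectation and mutual information $I$ is also conditioned on $\mathcal F$. Relative entropies KL of conditional laws are averaged. A set of indices stands for its replicas, $AB$ means $A\cup B$, and $\|b\|^2=E|b|^2$.

For a random vector $b$, put $Y_b=\sqrt T\,b+W$, where $W$ is independent of everything else and has the standard Gaussian law $\gamma$. For a σ-algebra $\mathcal G\supset\mathcal F$ define
$$\kappa(b|\mathcal G)=\frac1T\,\mathrm{KL}\big(\mathcal L(Y_b|\mathcal G)\,\|\,\gamma\big),\qquad\omega(b|\mathcal G)^2=\frac1T\,E\,\mathcal W_2^2\big(\mathcal L(Y_b|\mathcal G),\gamma\big),$$
where $\mathcal W_2$ is the Wasserstein distance. We omit $\mathcal G$ when it equals $\mathcal F$. Both quantities measure how visible the drift $b$ is. The next lemma is proved in Appendix I.

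**Lemma 1.** *Let $\mathcal F\subset\mathcal G\subset\mathcal G'$, and let $b,c$ be square integrable.*

*(a) $\|E[b|\mathcal G]\|\le\omega(b|\mathcal G)\le\sqrt{2\kappa(b|\mathcal G)}$ and $\kappa(b|\mathcal G)\le\|b\|\,\omega(b|\mathcal G)$.*

*(b) $\kappa(\cdot|\mathcal G)$ is convex and $\omega(\cdot|\mathcal G)$ is 1-Lipschitz.*

*(c) If $b$ is $\mathcal G'$-measurable, then $\omega(b+c|\mathcal G)\le\omega(b|\mathcal G)+\omega(c|\mathcal G')$.*

*(d) $\kappa(b|\mathcal G)+I(\mathcal G';Y_b|\mathcal G)/T=\kappa(b|\mathcal G')\le\|b\|^2/2$.*

*(e) The function $m(t)=\|E[b\,|\,\mathcal G,Y_{\sqrt tb}]\|$ is nondecreasing, $\kappa(\sqrt t\,b|\mathcal G)=\frac12\int_0^tm^2$, and $\omega(b|\mathcal G)\le\int_0^1m$.*

For disjoint sets $A,B,C$ in a configuration define
$$\mathcal I(A;B|C)=\tfrac12\big(|u_{AC}|^2+|u_{BC}|^2-|u_{ABC}|^2-|u_C|^2\big).$$
We write $A\perp_CB$ when it vanishes. The next lemma shows that $\mathcal I$ is a rate of mutual information.

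**Lemma 2.** *Every configuration on $V$ has a "realization". This is a sequence of laws $Q=P(\cdot|\mathcal E_N)$, with $\log P(\mathcal E_N)=o(T)$, under which $\Gamma_V$ tends to that configuration and*
$$\mathrm{KL}\big(\mathcal L(Y|A)\,\|\,\mathcal N(\sqrt Tu_A,\mathrm{Id})\big)=o(T)\ \ (A\subset V),\qquad\mathrm{KL}\big(\mathcal L(V|Y)\,\|\,G^{\otimes V}\big)=o(T). \tag{7}$$
*These properties imply*
$$I(A;Y)=\tfrac T2|u_A|^2+o(T),\qquad I(A;B|C)=T\,\mathcal I(A;B|C)+o(T). \tag{8}$$
*They also imply the following. If $\mathcal G$ contains $\mathcal F$ and $A$, and $I(B;\mathcal G|A)=o(T)$, then for every bounded $\mathcal G$-measurable vector $h$,*
$$\kappa(u_{AB}-u_A|\mathcal G)\to0,\qquad E\,|h\cdot(u_{AB}-u_A)|\to0. \tag{9}$$
*Statements (7) and (9) hold under $P$ as well.*

*Proof.* Under $P$ the second entropy in (7) is zero. By Girsanov's theorem the first is at most $\frac12\int_0^TE|u^s_A-u_A|^2ds$. By (2) and (5) this is at most $\eta_NT$ with $\eta_N\to0$.

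Let $\mathcal E_N$ be the event that $\Gamma_V$ is within $\varepsilon_N$ of the configuration. If $\varepsilon_N\to0$ slowly enough, then $(\eta_N+1/T)/P(\mathcal E_N)\to0$. Under $Q$, the chain rule bounds the two entropies by $(\eta_NT+\log2)/P(\mathcal E_N)$ and $-\log P(\mathcal E_N)$. This proves (7).

By Talagrand's transport inequality [17], $\mathcal L(Y|A)$ is within $o(\sqrt T)$ of $\mathcal N(\sqrt Tu_A,\mathrm{Id})$ in mean square $\mathcal W_2$ distance. Hence
$$\mathrm{KL}(\mathcal L(Y|A)\|\gamma)=E\big[\sqrt T\,u_A\cdot Y-\tfrac T2|u_A|^2\big]+o(T)=\tfrac T2|u_A|^2+o(T).$$
Subtracting the case $A=\emptyset$ gives the first part of (8). The second part follows from the identity
$$I(A;B|C)=I(AC;Y)+I(BC;Y)-I(ABC;Y)-I(C;Y)+I(A;B|C,Y),$$
whose last term is $o(T)$ by (7).

The law $\mathcal L(Y|A)$ is a mixture of the laws $\mathcal L(Y|AB)$. Comparing their two Gaussian approximations gives $\omega(u_{AB}-u_A|A)\to0$. Lemma 1(a),(d) then yields the first part of (9). For the second part, adjoin to $\mathcal G$ the sign of $h\cdot(u_{AB}-u_A)$, which costs at most $\log2$ in information, and apply Lemma 1(a). ∎

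**Lemma 3.** *In every configuration the following hold.*

*(i) $\mathcal I$ is nonnegative and obeys the chain rule.*

*(ii) $u_{AB}-u_A$ is orthogonal to $\sigma^a$ for $a\in A$ and to $u_{A'}$ for $A'\subset A$.*

*(iii) With $z_A=u_{AC}-u_C$ and $w=z_A+z_B-z_{AB}$,*
$$z_A\cdot z_B=\mathcal I(A;B|C)+\tfrac12|w|^2.$$

*(iv) If $A\perp_CB$, then $u_{ABC}=u_{AC}+u_{BC}-u_C$.*

*Proof.* Statement (i) follows from (8), and (ii) from (9). For (iii), expand $|w|^2$ using (ii). If $A\perp_CB$, then (9), with $\mathcal G$ generated by $\mathcal F$ and $BC$, gives $z_A\cdot z_B=0$. Hence $w=0$. ∎

In particular $U_{ab}\ge0$ in every configuration.

Call a sequence of laws of $(\mathcal F,(\sigma^a)_{a\in V})$ *tame* if its relative entropy with respect to $P|_{\mathcal F}\otimes G_0^{\otimes V}$ is $O(T)$. Under such a law, $u_A$ denotes the same function of $\mathcal F$ and of the replicas as before.

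**Lemma 4.** *(i) $P$ and its realizations are tame. Under any tame law, $\mathrm{dist}(\Gamma_V,\mathcal M_V)\to0$ in probability.*

*(ii) Every configuration on a disjoint union $AB$ extends to one on $ABB'$ in which $AB'$ is a copy of $AB$ and $B\perp_AB'$.*

*Proof.* (i) Let $n=|V|$. The density of $P$ with respect to the reference law is
$$E_Y\exp\Big(\sqrt T\,Y\cdot\sum_a\sigma^a-nF(Y)\Big).$$
By Jensen's inequality, $E_YF(Y)\le T/2$ and $F(y)\ge\sqrt Ty\cdot\int\sigma\,dG_0$. So the density lies between $e^{-nT/2}$ and $e^{2n^2T}$, and $Q'$ is tame exactly when $\mathrm{KL}(Q'\|P)=O(T)$. Now combine (6) with the bound
$$Q'(\mathcal B)\le\frac{\mathrm{KL}(Q'\|P)+\log2}{\log(1/P(\mathcal B))}.$$

(ii) In a realization, draw $B'$ from $\mathcal L(B|A)$, independently of $B$. By the chain rule the new law is tame. By (9), the mean of $(u_{AB}-u_A)\cdot(u_{AB'}-u_A)$ tends to zero. On configurations this product is at least $\mathcal I(B;B'|A)\ge0$. So almost every point of a limiting law is a configuration of the required kind. ∎

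By the same chain rule, tameness is preserved if the copies are also conditioned on auxiliary variables whose mutual information with the replicas is $O(T)$.

We say that a configuration *splits* if it contains disjoint sets $C,X,X'$ and a further replica $d$ such that
$$X\perp_CX',\qquad\mathcal I(d;X|C)>0,\qquad\mathcal I(d;X'|C)>0.$$
We shall prove (T) when no configuration splits, and (P) when one does. The two cases exclude each other, since the array $U$ in (P) is not ultrametric.

### 4.2 No splitting: the tree

In this subsection we assume that no configuration splits. One consequence is that, given any set $C$, dependence between distinct replicas is transitive.

**Lemma 5.** *Let $a_0,\dots,a_n$, with $n\ge4$, be a configuration such that $a_{j+1}\perp_{a_j}a_{<j}$ and $\mathcal I(a_j;a_{j+1})=\iota$ for all $j$. Then*
$$\Delta:=\iota-\max_j\mathcal I(a_{j-1};a_{j+1})\le\frac{16}{n-3}.$$

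*Proof.* Suppose $\Delta>0$. By Lemma 4, add a copy $D=\{a_1',\dots,a'_{n-1}\}$ of the interior of the path, independent of that interior given $a_0a_n$.

Fix $2\le j\le n-2$. The chain rule gives $a_{<j}\perp_{a_j}a_{>j}$. As there is no splitting, $a_j'$ is independent, given $a_j$, of $a_{<j}$ or of $a_{>j}$.

Consider the first possibility. Then $a_0,\dots,a_j,a_j'$ is a Markov chain for $\mathcal I$, and
$$\mathcal I(a_0;a_j|a_j')=\mathcal I(a_0;a_ja_j')-\mathcal I(a_0;a'_j)=\mathcal I(a_0;a_j)-\mathcal I(a_0;a'_j)=0.$$
By transitivity, some $i<j$ satisfies $a_i\perp_{a_j'}a_{i+1}$, and therefore $\mathcal I(a_i;a_j')\ge\iota$. For $i\le j-2$, however, data processing gives
$$\mathcal I(a_{\le i};a_j')=\mathcal I(a_i;a'_j)\le\mathcal I(a_i;a_{i+2})\le\iota-\Delta.$$
So $i=j-1$, and
$$\mathcal I(a_{j-1};D\,|\,a_{<j-1})\ \ge\ \mathcal I(a_{<j};a_j')-\mathcal I(a_{<j-1};a_j')\ \ge\ \Delta.$$

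By the chain rule, the sum of the left side over all such $j$ is at most
$$\mathcal I(a_0\cdots a_n;D)=\mathcal I(a_0a_n;D)\le\tfrac12|u_{a_0a_n}|^2\le8.$$
The same bound holds for the indices $j$ with the second possibility, by reading the path backwards. Hence $(n-3)\Delta\le16$. ∎

**Proposition 6.** *If no configuration splits, then in every configuration $U_{ab}=2\,\mathcal I(a;b)$ and $U$ is ultrametric.*

*Proof.* Take a configuration on $\{a,b,d\}$, and let $\iota=\mathcal I(a;b)$. We build a path by successive reflections, starting from $(a_0,a_1,d_1)=(a,b,d)$. At step $j$, apply Lemma 4(ii) with $A=\{a_j\}$ and $B$ equal to everything else. Among the new replicas keep the copy $a_{j+1}$ of $a_{j-1}$ and the copy $d_{j+1}$ of $d_j$. Each triple $(a_{j-1},a_j,d_j)$ is then a copy of $(a,b,d)$ or of $(b,a,d)$.

Apply Lemma 5, let $n\to\infty$ and use compactness. After exchanging $a$ and $b$ if necessary, we obtain an extension of the given configuration by a replica $c$ such that
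$$a\perp_bc,\qquad\mathcal I(a;c)=\mathcal I(b;c)=\iota.$$
The chain rule then gives $a\perp_cb$ and $b\perp_ac$.

Since there is no splitting, $d\perp_ca$ or $d\perp_cb$. Thus $\mathcal I(d;a)\le\iota$ or $\mathcal I(d;b)\le\iota$, which is the ultrametric inequality for $\mathcal I$.

Finally let $w=u_a+u_b-u_{ab}$. Lemma 3(iv), applied to the three independence relations, gives
$$w=u_a+u_c-u_{ac},\qquad u_b-w=u_{abc}-u_{ac}.$$
By Lemma 3(ii), $u_b-w$ is orthogonal to $w$, and $u_a-w=u_{ab}-u_b$ is orthogonal to $u_b$. So $U_{ab}=|w|^2$, and Lemma 3(iii) gives $U_{ab}=2\iota$. ∎

### 4.3 Splitting: the product

Take a realization of a splitting configuration on $V=CXX'd$. Put
$$V'=CXX',\qquad z=u_{CX}-u_C,\qquad z'=u_{CX'}-u_C.$$

We first make the conditional fluctuations of $d$ small in every direction. Observe $Z_0=t\,(\sigma^d,u_d)+W_t$, where $W_t$ is an independent Brownian motion. Let $\mathrm{Cov}_t$ be the covariance of $(\sigma^d,u_d)$ given $V'$ and $Z_0$. It satisfies (see [16])
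$$\frac d{dt}E\,\mathrm{tr}\,\mathrm{Cov}_t=-E\,\mathrm{tr}\,\mathrm{Cov}_t^2.$$
So for some $t\le\sqrt T$ we have
$$E\,\mathrm{tr}\,\mathrm{Cov}_t^2\le5/\sqrt T,\qquad I(Z_0;V)\le5\sqrt T/2. \tag{10}$$
We adjoin $Z_0$ to $\mathcal F$. The entropies in (7) increase by at most $I(Z_0;V)$, so (7)–(9) remain valid.

A *side variable* is a random variable generated from $\mathcal F$ and $V'$ with independent randomness. The next statement, proved in Appendix II, says that the dependence of $d$ on $X$ and $X'$ is additive.

**Proposition 7.** *Let $v$ be $\sigma^d$ or $u_d$, and let $y=E[v|V']$.*

*(i) In the configuration, $v\cdot z\ge\mathcal I(d;X|C)$ and $v\cdot z'\ge\mathcal I(d;X'|C)$.*

*(ii) There are a side variable $Z$ with $I(Z;V')=o(T)$, and functions $f,g$ that may depend on $\mathcal F$, such that*
$$\|y-f(C,X,Z)-g(C,X',Z)\|\to0.$$

**Proposition 8.** *If some configuration splits, then (P) holds.*

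*Proof.* By joining two side variables, we may use the same $Z$ for both choices of $v$. Fix $n$, and work conditionally on $C$ and $Z$. Make three successive draws:

- $X_1,\dots,X_n$ are independent copies of $X$ given $X'$;
- $X_1',\dots,X_n'$ are independent copies of $X'$ given $X_1,\dots,X_n$;
- for $i,j,k\le n$, the replicas $d_{ijk}$ are drawn independently from the law of $d$ given $V'=CX_iX_j'$.

The resulting law is tame, and each $(C,Z,X_i,X'_j,d_{ijk})$ has the original law. Let $v_{ijk}$, $y_{ij}$, $z_i$, $z_j'$ be the corresponding vectors. The following relations hold up to errors that vanish in probability.

1. For distinct triples, $v_{ijk}\cdot v_{i'j'k'}=y_{ij}\cdot y_{i'j'}$. Also $y_{ij}\cdot z_i=v\cdot z$ and $y_{ij}\cdot z_j'=v\cdot z'$. All of these follow from (10).

2. $y_{ij}+y_{11}=y_{i1}+y_{1j}$, by Proposition 7(ii).

3. $y_{i'1}\cdot z_i=0$ for $i'\ne i$, and $y_{1j'}\cdot z_j'=0$ for $j'\ne j$. This follows from (9), because
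$$I(X_i;Z,X_{i'},X_1'|C)=I(X;Z,X'|C)=o(T),$$
$$I(X_j';Z,X_1,X'_{j'}|C)\le I(X';Z|C)+n\,I(X;X'|C,Z)=o(T).$$

By relations 1 and 3 and Proposition 7(i), the vectors $y_{i1}$ are separated from one another by a distance $c>0$ that does not depend on $n$. The same holds for the vectors $y_{1j}$.

Let $N\to\infty$, using Lemma 4(i), and then $n\to\infty$. We get an infinite array in the support of the limit law. For each choice of $v$, its entries are $y_{ij}\cdot y_{i'j'}$, where $y_{ij}=\alpha_i+\beta_j$ and $(\alpha_i)$, $(\beta_j)$ are bounded $c$-separated sequences in a Hilbert space.

Along subsequences, $\alpha_i$ and $\beta_j$ converge weakly to some $\alpha$ and $\beta$, while $|\alpha_i-\alpha|$ and $|\beta_j-\beta|$ converge to positive limits. Thinning further, we can make the vectors $\alpha+\beta$, $\alpha_i-\alpha$, $\beta_j-\beta$ as close to pairwise orthogonal as we wish. We do this for both choices of $v$ together. Since the support is closed, (P) follows. ∎

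### 4.4 The covariance overlap

We return to the law $P$ and to $\mathcal F=\mathcal F_T$. Let $\mathsf K$ be the Markov kernel of $\sigma^2$ given $\sigma^1$. As an operator on vector-valued functions of $(\mathcal F,\sigma^1)$, it is self-adjoint with spectrum in $[0,1]$. Along a subsequence, the spectral measure of the function $\sigma$ converges to a measure $\rho$ of mass at most one.

Write $u(\sigma^1)=u_1$. By (1), (2) and (5), $u=(1-\mathsf K)\sigma+o(1)$ in $L^2$. Hence for every fixed $M$,
$$\sigma^a=m_a+\sum_{k<M}(\mathsf K^ku)(\sigma^a)+o(1),\qquad m_a=(\mathsf K^M\sigma)(\sigma^a). \tag{11}$$

Let $(\tau_k)_{k\in\mathbb Z}$ be the stationary chain with kernel $\mathsf K$ and $(\tau_0,\tau_1)=(\sigma^1,\sigma^2)$. Its finite segments are tame, so they are asymptotically configurations. Put $U(k,l)=u(\tau_k)\cdot u(\tau_l)$. We write $\simeq$ when the difference vanishes in $L^1$ as $N\to\infty$ and then $M\to\infty$.

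First, $m_1\simeq m_2$, because
$$\|m_1-m_2\|^2\to2\int\lambda^{2M}(1-\lambda)\,d\rho\le1/M.$$

Next, in any configuration, Lemma 3(ii),(iii) with $w=u_a+u_b-u_{ab}$ give
$$|u_a\cdot\sigma^b|=|w\cdot\sigma^b|\le\sqrt{2U_{ab}}.$$
By dominated convergence,
$$\lim_NE\,U(0,n)=\int\lambda^n(1-\lambda)^2\,d\rho=o(n^{-2}).$$
Each of the $M$ terms in the next sum is therefore $o(1/M)$:
$$(\sigma^1-m_1)\cdot m_2\simeq\sum_{k<M}E[u(\tau_{-k})\cdot\tau_{M+1}\,|\,\tau_0,\tau_1]\simeq0.$$
Expanding both replicas by (11), we obtain
$$R_{12}\simeq|m_1|^2+\sum_{k,l<M}E\big[U(-k,1+l)\,\big|\,\tau_0,\tau_1\big]. \tag{12}$$
Since $U\ge0$ on configurations, $R_{12}\ge0$ in the limit.

Suppose now that no configuration splits. As in the proof of Lemma 4(ii), the chain is asymptotically Markov for $\mathcal I$. By Proposition 6, $U(-k,1+l)$ is then asymptotically the minimum of $U(j,j+1)$ over $-k\le j\le l$. Ultrametricity gives one inequality and data processing the other.

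For $t\in[0,4]$ define
$$\theta^M_a(t)=\sum_{k<M}P\big(\text{the first }k\text{ steps of the chain started at }\sigma^a\text{ have }U>t\,\big|\,\mathcal F,\sigma^a\big).$$
Then (12) becomes
$$R_{ab}\simeq|m_1|^2+\int_0^{U_{ab}}\theta^M_a\,\theta^M_b\,dt.$$
The functions $\theta_a^M$ are nonincreasing with values in $[1,M]$, so they range over a compact subset of $L^2[0,4]$. Take a joint limit in law of the overlaps, the $\theta_a^M$ and $|m_1|^2$, for all $M$ at once. As $M\to\infty$, $\theta_a^M$ increases to a function $\theta_a$. Consequently $|m_1|^2$ converges in probability to some $q_0\ge0$, and (3) holds.

Together with Propositions 6 and 8, this proves Theorem 1. ∎

### 4.5 Replica equivalence

We prove Theorem 2. By Proposition 8, no configuration splits.

By (RE) and (5), the law of $U_{12}$ given $\mathcal F$ and $\sigma^1$ converges in probability to $dx$. Hence
$$\theta_a=\sum_{k\ge0}(1-x)^k=1/x$$
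almost everywhere, which gives the formula for $R$. That formula also shows that $\Theta(t)=\int_0^tdt'/x(t')$ is finite.

For continuous $g$, let $h=E[g(U(-1,0))\,u(\tau_{-1})\,|\,\tau_0]$. It is a bounded function of $\mathcal F$ and $\sigma^1$. Expanding $\sigma^b$ by (11), as in Section 4.4, gives for $b\ne1$
$$h\cdot\sigma^b-\psi(U_{1b})\to0\ \text{ in }L^1,\qquad\psi(t)=\int g(t')\,\Theta(t\wedge t')\,dx(t').$$

With $V=\{1,\dots,n\}$, (9) gives $E\,\Phi\,h\cdot(u_V-u_1)\to0$. Replacing $u$ by $u^T$ and using (1), this reads
$$E\,\Phi\Big(\sum_{a=2}^nh\cdot\sigma^a-n\,h\cdot\sigma^{n+1}+E[h\cdot\sigma^2\,|\,\sigma^1]\Big)\to0.$$
This is (4) for the function $\psi$.

Concentrating $g\,dx$ near a point, we obtain (4) for $\Theta(\cdot\wedge t')$, for every $t'$ in the support of $dx$. It also holds for constants. In the coordinate $\Theta$, these functions span the piecewise linear functions with nodes in the support. Those are dense among continuous functions on the support. ∎

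### 4.6 Convex covariances

We prove Theorem 3 by excluding (P).

Suppose that (P) holds. By compactness there are vectors $p_{ijk}$ in the unit ball of a Hilbert space such that $\xi(p_{ijk}\cdot p_{i'j'k'})$ is the array $R$ of (P). Let $p_{ij}$ be a weak limit point of $p_{ijk}$ as $k\to\infty$. Then for all pairs of indices, equal or not,
$$\xi(p_{ij}\cdot p_{i'j'})=r_0+r_1\mathbf 1_{i=i'}+r_2\mathbf 1_{j=j'}.$$

By the product Ramsey theorem and compactness, we may assume that $p_{ij}\cdot p_{i'j'}$ depends only on the order relations between $i,i'$ and between $j,j'$. For weakly convergent subsequences, the two iterated limits of $p_{1j}\cdot p_{2j'}$ coincide. So the scalar product depends only on whether $i=i'$ and whether $j=j'$.

Its four values are nonnegative. One is a squared norm, and each of the others is the common scalar product of an infinite bounded family. Therefore
$$\tfrac14|p_{11}-p_{12}-p_{21}+p_{22}|^2=\xi^{-1}(r_0+r_1+r_2)-\xi^{-1}(r_0+r_1)-\xi^{-1}(r_0+r_2)+\xi^{-1}(r_0),$$
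where $\xi^{-1}$ is the inverse of $\xi$ on $[0,1]$. The right side is negative, because $\xi^{-1}$ is strictly concave. This is a contradiction. ∎

## 5 Conclusions

In a Gaussian spin glass, the covariance overlap can fail to be ultrametric for only two reasons. Either the replicas are not equivalent, or the support contains two exactly non-interacting subsystems. Section 3 shows that both occur. If neither does, the hierarchical Ansatz holds in the form given by Theorem 2. Stochastic stability does not have to be assumed, and the tree is the one defined by the mutual information between equilibrium configurations.

Two questions remain open. Case (P) is a statement about the support, and we have not shown that the whole Gibbs measure is then built from products of trees. We also do not know whether (P), or a failure of (RE), can occur in the nearest-neighbour Edwards–Anderson model. By Theorems 1 and 2, these are the only possible obstacles to the ultrametricity of its link overlap.

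## Appendix I

We prove Lemma 1. Let $f$ be the logarithm of the density of $\mathcal L(Y_b|\mathcal G)$ with respect to $\gamma$. It is a log-Laplace transform, hence convex. Moreover $\int f\,d\gamma\le0$ and $\nabla f(Y_b)=\sqrt T\,E[b|\mathcal G,Y_b]$.

(a) The first inequality compares the means, and the second is Talagrand's inequality $\mathcal W_2^2\le2\,\mathrm{KL}$ [17]. For the third, couple $Y_b$ optimally with a standard Gaussian vector $W'$, conditionally on $\mathcal G$. Then
$$T\kappa=Ef(Y_b)\le Ef(W')+E\,\nabla f(Y_b)\cdot(Y_b-W')\le T\|b\|\,\omega.$$

(b) Let $b=\lambda b_1+(1-\lambda)b_2$, and use the same $W$ for the three vectors. Convexity gives
$$Ef(Y_b)\le\lambda Ef(Y_{b_1})+(1-\lambda)Ef(Y_{b_2}).$$
The variational formula for relative entropy gives $Ef(Y_{b_i})\le T\kappa(b_i|\mathcal G)$. The Lipschitz bound also follows by using the same $W$.

(c) Given $\mathcal G'$, the laws of $Y_{b+c}$ and $Y_b$ are at mean square distance $\sqrt T\,\omega(c|\mathcal G')$. Mixing does not increase this distance, and the triangle inequality concludes.

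(d) The identity is the chain rule. The bound follows from the convexity of relative entropy.

(e) Observe the process $t\sqrt Tb+W_t$, whose current value is a sufficient statistic for $b$. The conditional mean $b_t$ of $b$ is a martingale with $\|b_t\|=m(t)$. The formula for $\kappa$ is the relation between information and mean square error [18]. The observed process minus $\sqrt T\int_0^tb_{t'}\,dt'$ is a Brownian motion given $\mathcal G$, and at $t=1$ this coupling gives the bound on $\omega$. ∎

## Appendix II

We prove Proposition 7. The Gibbs measure is an optimal response to the disorder, so no invisible change of the drift can raise the energy. We show that a non-additive part of $y$ would provide such a change. The letter $K$ denotes constants that do not depend on $N$, nor on the parameters $\varepsilon$, $s$, $t$ and $\delta$ below.

**Step 1: optimality.** Let $b$ be a function of $\mathcal F$, $V$ and independent randomness, with $\|b\|=O(1)$. We claim that
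$$E\,v\cdot(b-u_V)\le\frac1TI(d;Y_b)-\frac12|u_d|^2+K\omega(b)+o(1). \tag{13}$$

For $v=u_d$, Lemma 1(a),(d) gives
$$E\,u_d\cdot b-\tfrac12\|u_d\|^2\le\tfrac12\|E[b|d]\|^2\le\kappa(b|d)\le\|b\|\,\omega(b)+I(d;Y_b)/T.$$
Since $u_d\cdot u_V=|u_d|^2$, this is (13).

For $v=\sigma^d$, let $H=\mathrm{KL}(\mathcal L(\sigma^d)\|G_0)$. The Gibbs variational principle gives
$$EF(Y_b)\ge T\,E\,\sigma^d\cdot b-I(d;Y_b)-H.$$
With $Y$ in place of $Y_b$, the defect in that principle is $\mathrm{KL}(\mathcal L(\sigma^d|Y)\|G)$, which is $o(T)$. By (7) and (8), therefore,
$$EF(Y)=T\,E\,\sigma^d\cdot u_V-\tfrac T2|u_d|^2-H+o(T).$$
The function $F$ is $\sqrt T$-Lipschitz, so $EF(Y_b)\le EF(Y)+T\omega(b)+o(T)$. This proves (13).

**Step 2: proof of (i).** Take $b=u_C+(u_{CXd}-u_{CX})$. By (9) and Lemma 1(c), $\omega(b)\to0$. By Lemma 1(d),
$$\frac1TI(d;Y_b)\le\mathcal I(d;C)+\frac12|u_{CXd}-u_{CX}|^2+o(1)=\frac12|u_d|^2-\mathcal I(d;X|C)+o(1).$$
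By Lemma 3(ii), the left side of (13) tends to $-v\cdot z$. This proves the first inequality of (i), and the second is symmetric.

**Step 3: choice of the side variable.** For a side variable $Z$, let $r_Z$ be the component of $y$ orthogonal, in $L^2$, to all sums $f(C,X,Z)+g(C,X',Z)$. Fix $\Lambda>0$, and choose $Z$ that minimizes
$$\|r_Z\|^2+\Lambda\,I(Z;V')/T$$
to within $1/T$. Put $r=r_Z$. Then $\|r\|\le2$ and $E\,y\cdot r=\|r\|^2$. Comparison with a constant side variable gives $I(Z;V')\le5T/\Lambda$. From here on $K$ may depend on $\Lambda$.

Adjoin to $Z$ the observation $Z'=Y_{\sqrt t\,r}$. The information increases by at most $2tT$. The squared residual decreases by at least $\|E[r|C,X,Z,Z']\|^2$, so this quantity is at most $2\Lambda t+1/T$. The same holds with $X'$ in place of $X$. By Lemma 1(d),(e), for every fixed $\varepsilon>0$,
$$\kappa(\varepsilon r|CX)\le K\varepsilon^4+o(1),\qquad\kappa(\varepsilon r|CX')\le K\varepsilon^4+o(1). \tag{14}$$

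**Step 4: the drift $\varepsilon r$ is invisible to first order.** Fix $\varepsilon\in(0,1)$ and put $b=z+\varepsilon r$. By Lemma 1(a),(c), (9) and (14), both $\omega(b|C)$ and $\kappa(b|C)$ are at most $K\varepsilon^2+o(1)$. The independence $X\perp_CX'$ gives
$$I(X';Y_b|C)\le I(X';X|C)+I(X';Y_b|CX)\le o(T)+2\varepsilon^2T.$$
Hence, by Lemma 1(d),
$$\kappa(b|CX')\le K\varepsilon^2+o(1). \tag{15}$$

For a slightly weaker drift there is a better bound. Let $0<s<1/2$ and $\lambda=\sqrt{1-s}$, and write
$$\lambda b=\lambda z+(1-\lambda)\frac{\lambda\varepsilon}{1-\lambda}\,r.$$
By (9), $\kappa(z|CX')\to0$. Convexity and (14) then give
$$\kappa(\lambda b|CX')\le K\varepsilon^4/s^3+o(1). \tag{16}$$

Let $m(t)$ be the function of Lemma 1(e) for $b$ given $CX'$. The left side of (16) is at least $\frac s2\,m(1-2s)^2$. Therefore
$$\limsup_Nm(t)\le\frac{K\varepsilon^2}{(1-t)^2}\qquad(0<t<1).$$
On $[0,1-\delta]$ we integrate this bound, using Fatou's lemma and $m\le\|b\|$. On $[1-\delta,1]$ we use (15) and the Cauchy–Schwarz inequality. With $\delta=\varepsilon^{2/3}$ we get
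$$\limsup_N\omega(b|CX')\le\limsup_N\int_0^1m\le K\Big(\frac{\varepsilon^2}\delta+\varepsilon\sqrt\delta\Big)\le K\varepsilon^{4/3}.$$

By Lemma 3(iv), in $L^2$,
$$u_V+\varepsilon r=u_{CX'}+b+(u_V-u_{V'})+o(1).$$
Apply Lemma 1(c) twice, conditioning on $CX'$ and then on $V'$ and $Z$. Together with (9), this gives
$$\omega(u_V+\varepsilon r)\le K\varepsilon^{4/3}+o(1). \tag{17}$$

**Step 5: proof of (ii).** The vector $r$ is a function of $\mathcal F$, $V'$ and $Z$, and $Z$ is independent of $d$ given $V'$. Hence $E\,v\cdot r=\|r\|^2$, and
$$I(d;Y_{u_V+\varepsilon r})\le I(d;V')+\tfrac T2\|u_V-u_{V'}\|^2=\tfrac T2|u_d|^2+o(T).$$
Now apply (13) to $u_V+\varepsilon r$. By (17),
$$\varepsilon\|r\|^2\le K\varepsilon^{4/3}+o(1).$$
Since $r$ does not depend on $\varepsilon$, it follows that $\|r\|\to0$. This holds for every fixed $\Lambda$. Letting $\Lambda\to\infty$ sufficiently slowly with $N$, we also obtain $I(Z;V')=o(T)$. ∎

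## References

[1] D. Sherrington and S. Kirkpatrick, Phys. Rev. Lett. 35 (1975) 1792.

[2] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific, 1987.

[3] G. Parisi and F. Ricci-Tersenghi, *On the origin of ultrametricity*, arXiv:cond-mat/9905189.

[4] S. Ghirlanda and F. Guerra, *General properties of overlap probability distributions in disordered spin systems*, arXiv:cond-mat/9807333.

[5] D. Panchenko, *The Parisi ultrametricity conjecture*, Ann. of Math. 177 (2013) 383.

[6] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[7] P. Contucci, E. Mingione and S. Starr, *Factorization properties in d-dimensional spin glasses*, arXiv:1212.5281.

[8] P. M. Aronow and P. Lopatto, *Overlap structure of mixed even p-spin models*, arXiv:2609.17442.

[9] M. Aizenman and P. Contucci, J. Stat. Phys. 92 (1998) 765.

[10] L.-P. Arguin and S. Chatterjee, *Random overlap structures: properties and applications to spin glasses*, arXiv:1011.1823.

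[11] L.-P. Arguin and M. Aizenman, Ann. Probab. 37 (2009) 1080.

[12] E. Bolthausen and N. Kistler, *On a nonhierarchical version of the Generalized Random Energy Model. II. Ultrametricity*, arXiv:0802.3436.

[13] H. Föllmer, *An entropy approach to the time reversal of diffusion processes*, Lecture Notes in Control and Inform. Sci. 69, Springer, 1985.

[14] Z. Zhang and R. W. Yeung, IEEE Trans. Inform. Theory 44 (1998) 1440.

[15] A. Pillay, *Geometric Stability Theory*, Oxford University Press, 1996.

[16] R. Eldan, *Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation*, Probab. Theory Related Fields 176 (2020) 737.

[17] M. Talagrand, Geom. Funct. Anal. 6 (1996) 587.

[18] D. Guo, S. Shamai and S. Verdú, IEEE Trans. Inform. Theory 51 (2005) 1261.
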